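# Can a Physicist Bound Her Errors? Inductive Inference with Real Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Solomonoff induction learns every law given by a program because there are only countably many programs. Physical laws also contain real constants, and then this argument is lost. Lu (2024) showed that an error bound depending only on the true law exists exactly for countable unions of Littlestone classes, which leaves the problem of recognizing such unions. We solve it for all classes computed by a program with unknown real constants, analytic operations and comparisons, with no limit on running time. For observations of fixed dimension there is a dichotomy: either Nature can force an error in every round, or the number of errors can be bounded in terms of the true law alone. Every analytic law is on the learnable side. For observations of dimension $k$ the bound grows as $\log k$. Set theory enters these results unavoidably. No Borel learner has such a bound even for the harmonic oscillator, and for the binary Subset Sum class the optimal coefficient of $\log_2 k$ is $n$ if and only if $2^{\aleph_0}=\aleph_n$.

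## 1 Introduction

How often must a physicist be wrong if she knows the form of a law but not its constants? The classical justification of induction lists the possible laws and discards them as they are refuted (Solomonoff, 1964; Gold, 1967). Once a law contains an unknown mass or frequency, there is no such list.

Lu (2024) gave a framework for uncountable classes. Nature fixes a hypothesis $h\in\mathcal H$ and presents observations in any order. Learner predicts each label before seeing it. *Inductive inference is possible* if some learner makes at most $m(h)<\infty$ errors on every sequence. For binary classes, Lu proved that this happens exactly when $\mathcal H$ is a countable union of classes of finite Littlestone dimension.

The criterion does not say how to find such a union, and it is hard to apply even to the oscillator
$$h_\theta(t,\varphi)=\cos(\theta t+\varphi).$$
Every set of frequencies of positive measure gives a class of infinite Littlestone dimension, so no evident decomposition works.

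There is one evident obstruction to learning: a *full-size tree*, meaning an infinite mistake tree in which each infinite branch is realized by a single hypothesis. Our main result is that, for laws that can be programmed, there is no other obstruction.

**Theorem 1.** *Let $\mathcal H$ be the class of laws computed by a program with finitely many unknown real constants, on observations in $\mathbb R^k$. Inductive inference is possible for $\mathcal H$ if and only if $\mathcal H$ has no full-size tree. It is always possible when $h_\theta(x)$ is a real-analytic function on $\mathbb R^d\times\mathbb R^k$.*

Programs may use arithmetic, analytic functions, comparisons and unbounded loops, and their labels may be binary or real. The analytic case includes the oscillator, complete flows of analytic differential equations with unknown coefficients, and neural networks with analytic activations and arbitrary real weights.

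Lu also asked how hypothesis-wise bounds relate to *consistency*, which requires only finitely many errors on each sequence, and conjectured a tree characterization of consistency. For arbitrary classes the two notions differ (Lu, 2026). Theorem 1 shows that for programs of fixed input dimension they coincide. The conjectured condition then gives both consistency and a hypothesis-wise bound.

We prove three further results.

- When the dimension $k$ varies, the absence of a full-size tree gives at most $m(h)\log(k+1)$ errors. For binary programs on all real tuples, the dependence on $k$ can be removed exactly when the class is also a countable union of VC classes (Theorems 5 and 14).
- The axiom of choice is needed, already for the oscillator (Theorem 15).
- If $2^{\aleph_0}=\aleph_n$, each real constant costs at most $(n+o(1))\log_2 k$ errors, and this is optimal (Theorems 5 and 16).

### 1.1 Our Approach

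We extend algebraic independence of real numbers so that it accounts for the analytic functions used by the program, and fix a basis $B$ of $\mathbb R$ for this notion. The unknown constants are then a function of finitely many basis elements, say $r$ of them. The function comes from a countable list and can be guessed as in Solomonoff induction. The basis elements must be extracted from the data.

Two facts make this possible. First, an example consisting of $\ell$ real numbers singles out at most $r\ell$ basis elements, outside of which any $r$ elements are independent of it. Second, when there is no full-size tree, a countable amount of advice determines the label of every example that is independent of the unknown basis elements. Thus an expert with correct advice can err only on an example that exposes a short list containing a missing basis element. A weighted vote over guesses from these lists gives the bound.

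### 1.2 Related Works

**Inductive inference and online learning.** Littlestone (1988) characterized uniform error bounds. Lu (2024) characterized hypothesis-wise bounds, in analogy with non-uniform PAC learning (Benedek and Itai, 1988). Lu (2026) characterized consistency of arbitrary binary classes by the existence of a suitable order on finite samples, and showed that thresholds on $\omega_1$ are consistent without a hypothesis-wise bound. Bousquet et al. (2021) proved a tree dichotomy for an adversary who need only keep each finite prefix realizable. It gives no hypothesis-wise bound, and the oscillator is on its unlearnable side. Kalociński and Steifer (2025) study computable learners in that model on countable domains.

**Learning with real parameters.** Goldberg and Jerrum (1995) bound the VC dimension of real programs with bounded running time. Chase and Freitag (2019) identify Littlestone classes with stable formulas, which covers any fixed system of polynomial equations. Sontag (2002) shows that finitely many generic experiments identify an analytic system. In our setting the running time is unbounded and the experiments are adversarial.

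**Set theory and learning.** Independence from ZFC is known for estimating the maximum (Ben-David et al., 2019) and for deterministic proper positive-only learning (Ben-David, Mansouri and Mehrotra, 2026). The first of these rests on the combinatorics of Kuratowski (1951), which we also use. Theorem 16 concerns ordinary binary prediction, with full feedback and unrestricted predictors.

**Sources of the tools.** Coloring points by how they are expressed over a transcendence basis is the method behind the master colorings of Euclidean space (Schmerl, 2000). Dependence of such colorings on the continuum goes back to Erdős and Kakutani (1943); see also Fox (2007) and Schmerl (2014). Our closure operator is a real version of that of Wilkie (2008). Lemma 9 adapts the open graph dichotomy of Feng (1993). Replacing wrong experts by weighted copies is a standard device (Auer and Long, 1999), and the logarithmic bound resembles learning in an infinite attribute space (Blum, 1992). Our contribution is to combine these tools into a learner for programs with order tests, and to prove the resulting characterizations and matching bounds.

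## 2 Setup

We work in ZFC and do not assume the continuum hypothesis. Logarithms are binary, and $[r]=\{1,\dots,r\}$.

### 2.1 Inductive Inference

Observations come from an arbitrary set $\mathcal X\subseteq\mathbb R^*=\bigcup_{k\ge1}\mathbb R^k$. A hypothesis is a partial function $h:\mathcal X\to\mathbb R$. Nature fixes $h\in\mathcal H$ and presents observations $x_1,x_2,\dots$ in its domain. A deterministic learner $\mathcal A$ predicts $\hat y_t$ from $x_t$ and the earlier examples, and errs if $\hat y_t\ne h(x_t)$. Let $\mathrm{err}_{\mathcal A}(h,k)$ be the supremum of the number of errors over all sequences of observations of dimension at most $k$.

**Definition 2 (Learnability).** A learner is *consistent* if it makes finitely many errors for every $h\in\mathcal H$ and every sequence. A class is consistent if it has such a learner. It is *non-uniform online learnable* if there are a learner and a function $m:\mathcal H\to\mathbb N$ such that the learner makes at most $m(h)$ errors on every sequence labeled by $h$.

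A class is *binary* if its members are total and $\{0,1\}$-valued. A *Littlestone class* is a binary class of finite Littlestone dimension, or equivalently one that can be learned with a uniform error bound. By Lu (2024, Theorem 9), a binary class is non-uniform online learnable if and only if it is a countable union of Littlestone classes.

**Definition 3 (Full-size tree).** A *tree* is a complete infinite binary tree with an observation at each node and two different labels on the edges leaving that node. An infinite branch is *realizable* if one hypothesis gives all its observations the indicated labels. The tree is *full-size* if every branch is realizable.

On a full-size tree, each learner errs in every round along some branch. A class with such a tree is therefore not consistent.

### 2.2 Programs with Real Constants

Fix a *library*: a countable set of real-analytic functions, each defined on an open subset of a Euclidean space. We include arithmetic and the rational constants.

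A *program with $d$ constants* starts with $\theta\in\mathbb R^d$ and $x\in\mathbb R^*$ in memory. Each step does one of three things:

- it applies a library function to stored numbers and stores the result;
- it tests whether a stored number is negative, zero or positive;
- it outputs a stored number and halts.

The instruction at each step is determined by the dimension of $x$ and the outcomes of earlier tests. We write $h_\theta(x)$ for the output. It is undefined if the program runs forever or applies a function outside its domain. This model contains the real machines of Blum, Shub and Smale (1989).

**Definition 4 (Program class).** A *program class* is a class $\{h_\theta|_{\mathcal X}:\theta\in\Theta\}$ given by a program and a Borel set $\Theta\subseteq\mathbb R^d$. It is *analytic* if every function used by the program is analytic on a whole Euclidean space and the tests only distinguish zero from nonzero.

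## 3 Non-uniform Guarantees for Programs

The following theorem and Corollary 12 together imply Theorem 1.

**Theorem 5.** *For a program class $\mathcal H$ with $d$ constants, exactly one of the following holds.*

1. *$\mathcal H$ has a full-size tree.*
2. *There are a consistent learner $\mathcal A$ and a function $m:\mathcal H\to\mathbb N$ such that, for all $h\in\mathcal H$ and $k\ge 1$,*
$$\mathrm{err}_{\mathcal A}(h,k)\le m(h)\log(k+1).$$

*In the second case, if $2^{\aleph_0}=\aleph_n$ with $n$ finite, then $\mathcal A$ and $m$ can be chosen so that*
$$\mathrm{err}_{\mathcal A}(h,k)\le nd\log k+m(h)\log\log(k+3).$$

### 3.1 Independent Real Numbers

A *box* is a finite, possibly empty, product of bounded open intervals with rational endpoints. Let $\mathcal G$ be the smallest family of analytic functions on boxes with these properties.

- It contains the restriction of each library function and each rational polynomial to each box in its domain.
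- It is closed under partial derivatives, and under composition restricted to any box on which the composition is defined.
- Suppose $g\in\mathcal G$ is defined on $U\times J$, with $J$ an interval, and $\phi:U\to J$ is analytic. If $\phi(a)$ is the only zero of $g(a,\cdot)$ for every $a\in U$, then $\phi\in\mathcal G$.

The family $\mathcal G$ is countable. For $A\subseteq\mathbb R$, let $\mathrm{cl}(A)$ be the set of values $g(a)$ with $g\in\mathcal G$ and $a$ a tuple from $A$. It is countable whenever $A$ is. A tuple is *independent over $A$* if no entry lies in the closure of $A$ and the other entries.

**Lemma 6.** *The operator $\mathrm{cl}$ is a pregeometry, that is, a finitary closure operator with the exchange property. Moreover, if $u$ is independent over a tuple $a$, and $g(a,u)=0$ with $g\in\mathcal G$, then $g(a,\cdot)$ vanishes identically.*

The proof is in Appendix B. As in any pregeometry, all maximal subtuples of $u$ independent over $A$ have the same length $\mathrm{rk}(u/A)$. This rank cannot increase when $A$ grows, and
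$$\mathrm{rk}(u,v/A)=\mathrm{rk}(u/A)+\mathrm{rk}(v/A,u).$$
By Zorn's lemma, fix an independent set $B$ with $\mathrm{cl}(B)=\mathbb R$.

The next lemma says that a computation survives small changes in independent numbers. It concerns the program on all inputs, regardless of $\Theta$ and $\mathcal X$.

**Lemma 7.** *Let $w$ be independent over a tuple $a$, and let $F$ be a tuple of functions from $\mathcal G$. Suppose $F(a,w)=(\theta,x,y)$ and $h_\theta(x)=y$. Then for every $w'$ near $w$, the triple $(\theta',x',y')=F(a,w')$ satisfies $h_{\theta'}(x')=y'$.*

*Proof.* The run on $(\theta,x)$ is finite. Each number it stores is therefore given, on a small box around $(a,w)$, by a function from $\mathcal G$. A tested number that is nonzero at $w$ keeps its sign near $w$, by continuity. One that is zero at $w$ stays zero, by Lemma 6. So the same instructions are executed for all $w'$ near $w$. The difference between the output and $y'$ is zero at $w$, and it too stays zero by Lemma 6. ∎

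An example can depend on only a few basis elements, in the following sense.

**Lemma 8.** *For every $z\in\mathbb R^\ell$ and $r\ge1$ there is a set $D=D_r(z)\subseteq B$ with $|D|\le r\ell$ such that every subset of $B\setminus D$ of size at most $r$ is independent over $D\cup z$.*

*Proof.* For finite $D\subseteq B$ put $\nu(D)=|D|-\mathrm{rk}(D/z)$. Since
$$|D|=\mathrm{rk}(D/\emptyset)\le\mathrm{rk}(z/\emptyset)+\mathrm{rk}(D/z),$$
we have $\nu(D)\le\ell$. Start with $D=\emptyset$. While some $E\subseteq B\setminus D$ of size at most $r$ is dependent over $D\cup z$, add $E$ to $D$. This increases $\nu$ by $|E|-\mathrm{rk}(E/D,z)\ge1$, so the process stops after at most $\ell$ steps. ∎

### 3.2 Countable Advice

A *chart* is a map $\gamma:U_1\times\dots\times U_r\to\mathbb R^d$ whose coordinates belong to $\mathcal G$, where $r\ge1$ and the intervals $U_i$ are pairwise disjoint. There are countably many charts. Every $\theta$ equals $\gamma(b)$ for some chart $\gamma$ and some $b\in B^r$: express its coordinates using finitely many distinct basis elements, and shrink the box.

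Say that a finite set $C\subseteq B$ *fits* $\gamma$ if it lies in $\bigcup_iU_i$ and meets each $U_i$ at most once. Such a set fixes some of the arguments of $\gamma$. Write $\gamma(C,u)$ for the resulting function of the remaining arguments, and define the *slice*
$$P(\gamma,C)=\{u:\gamma(C,u)\in\Theta\}.$$
A point $u$ of the slice *firmly predicts* $y$ at $x\in\mathcal X$ if $h_{\gamma(C,u')}(x)=y$ for all $u'$ in a Euclidean neighborhood of $u$. Two points *conflict* if they firmly predict different labels at some observation.

**Lemma 9.** *If $\mathcal H$ has no full-size tree, every slice is a countable union of conflict-free sets.*

*Proof.* A nonempty slice $P$ is Borel, so there is a continuous surjection $\rho:\mathbb N^{\mathbb N}\to P$. For a finite word $\sigma$, let $[\sigma]$ be the set of its infinite extensions. Call $\sigma$ *small* if $\rho([\sigma])$ is a countable union of conflict-free sets. Let $K$ be the set of sequences with no small prefix. There are countably many words, so the image of the complement of $K$ is a countable union of conflict-free sets.

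Suppose $\sigma$ is not small. Then $\rho(K\cap[\sigma])$ is not conflict-free. Choose $\alpha_0,\alpha_1\in K\cap[\sigma]$ whose images firmly predict labels $y_0\ne y_1$ at an observation $x$. By continuity, there are prefixes $\sigma_i$ of $\alpha_i$, properly extending $\sigma$, such that
$$h_{\gamma(C,\rho(\alpha))}(x)=y_i\qquad\text{for all }\alpha\in[\sigma_i].$$
Neither $\sigma_i$ is small, because $\alpha_i\in K$.

If the empty word were not small, repeating this step would build a tree. Along any branch the words converge to some $\alpha$, and the parameter $\gamma(C,\rho(\alpha))\in\Theta$ realizes that branch. The tree would be full-size. Hence the empty word is small. ∎

Assume for now that there is no full-size tree. For every slice, fix conflict-free sets with $P(\gamma,C)=\bigcup_{j\in\mathbb N}P_j(\gamma,C)$.

A *name* is a tuple $\tau=(\gamma,(j_I)_{I\subseteq[r]})$ consisting of a chart and $2^r$ natural numbers. There are countably many names.

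For each $\theta\in\Theta$, fix a representation $\theta=\gamma(b)$ and let $S_\theta$ be the set of entries of $b$. For each $I\subseteq[r]$, choose $j_I$ with
$$(b_i)_{i\notin I}\in P_{j_I}\big(\gamma,\{b_i:i\in I\}\big).$$
This defines the *name of $\theta$*.

An *expert* is a pair $(\tau,C)$ of a name and a finite set $C\subseteq B$. Suppose $C$ fits the chart $\gamma$ of $\tau$ and occupies the positions $I$. The expert predicts $y$ at $x$ if some point of $P_{j_I}(\gamma,C)$ firmly predicts $y$ at $x$. There is at most one such $y$, since the set is conflict-free. In all other cases the expert predicts $0$.

**Lemma 10.** *Let $\tau$ be the name of $\theta$, let $r=|S_\theta|$, and let $C\subseteq S_\theta$. Suppose the expert $(\tau,C)$ errs on the example $z=(x,h_\theta(x))$. Then $T=S_\theta\cap D_r(z)$ satisfies*
$$\mathrm{rk}(\theta/C\cup T)<\mathrm{rk}(\theta/C).$$

*Proof.* Write $\theta=\gamma(C,u)$, where $u$ lists $S_\theta\setminus C$, and put $y=h_\theta(x)$. We first show that
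$$\mathrm{rk}(\theta/C,z)<\mathrm{rk}(\theta/C).\tag{1}$$
Suppose the ranks are equal. Let $v=\theta_J$ be a maximal subtuple of $\theta$ independent over $C$, and write $\theta=\delta(C,v)$ with $\delta$ a tuple from $\mathcal G$. Equality of the ranks means that $v$ is independent over $C\cup z$. By Lemma 7, $h_{\delta(C,v')}(x)=y$ for all $v'$ near $v$.

The tuple $u$ is independent over $C$. By Lemma 6, the identity
$$\gamma(C,u')=\delta\big(C,\gamma_J(C,u')\big),$$
which holds at $u$, holds for all $u'$ near $u$. Hence $u$ firmly predicts $y$ at $x$. By the choice of the name, $u$ belongs to the set consulted by the expert, so the expert is correct. This contradiction proves (1).

Now put $C'=C\cup T$ and $E=S_\theta\setminus C'$. By Lemma 8, the set $S_\theta\setminus D_r(z)$ is independent over $D_r(z)\cup z$. Therefore $E$ is independent over $C'\cup z$. The entries of $\theta$ lie in $\mathrm{cl}(C'\cup E)$, so additivity gives
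$$\mathrm{rk}(\theta/C')+\mathrm{rk}(E/C',\theta)=|E|=\mathrm{rk}(\theta/C',z)+\mathrm{rk}(E/C',\theta,z).$$
Each term on the right is at most the corresponding term on the left, so corresponding terms are equal. With (1), we obtain
$$\mathrm{rk}(\theta/C')=\mathrm{rk}(\theta/C',z)\le\mathrm{rk}(\theta/C,z)<\mathrm{rk}(\theta/C).\qquad∎$$

### 3.3 The Learner

Fix positive weights $\lambda(\tau)$ on the names, with sum $1$. For each $r$ and $z$, let $p_{r,z}$ be a countably supported probability distribution on finite subsets of $B$, to be specified below. Its purpose is to guess the set $T$ of Lemma 10.

> **Algorithm 1: Induction with Real Constants**
>
> 1. Start with the experts $(\tau,\emptyset)$, with weights $\lambda(\tau)$. Set $M=0$.
> 2. On observation $x$, predict a label of greatest total weight.
> 3. Observe the true label $y$. If the prediction was correct, return to step 2.
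> 4. Increase $M$ by one and put $z=(x,y)$. Replace each wrong expert $(\tau,C)$, of weight $\mu$, by copies $(\tau,C\cup T)$ of weights $\mu\,p_{r,z}(T)/M$. Here $r$ is the number of arguments of the chart of $\tau$. Return to step 2.

The weights are summable, so the maximum in step 2 is attained. For the sharper bound we need the following classical fact, proved in Appendix B.

**Lemma 11 (Kuratowski).** *If $|B|\le\aleph_n$, one can assign a countable set $F(\bar t)\subseteq B$ to each $\bar t\in B^n$ so that every nonempty finite $T\subseteq B$ is contained in $F(\bar t)$ for some $\bar t\in T^n$.*

*Proof of Theorem 5.* The two cases exclude each other. Assume there is no full-size tree, and run Algorithm 1 against a target $\theta$ with name $\tau$. Put $r=|S_\theta|$.

At the $i$-th error, the wrong experts hold at least half the weight. The total weight is therefore multiplied by at most $\frac12+\frac1{2i}$. After $M$ errors it is at most
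$$\prod_{i=1}^M\frac{i+1}{2i}=(M+1)2^{-M}.\tag{2}$$

Follow one line of experts, starting at $(\tau,\emptyset)$. Whenever the current expert is replaced, pass to its copy with $T=S_\theta\cap D_r(z)$. Along this line $C\subseteq S_\theta$. By Lemma 10, each replacement lowers $\mathrm{rk}(\theta/C)$, which starts at most $d$. So there are at most $d$ replacements, and $T$ is nonempty in each.

Both choices of $p_{r,z}$ below give these sets $T$ positive probability. On any one sequence, the weight of our line therefore stays above a positive constant. By (2), the learner is consistent.

Now suppose all observations have dimension at most $k$, and each of these sets has probability at least $p$. After $M\ge1$ errors, (2) gives
$$\lambda(\tau)(p/M)^d\le(M+1)2^{-M}.$$
With $L=\log(1/\lambda(\tau))+d\log(1/p)$, this implies $M\le L+(d+1)\log(M+1)$. Hence $M\le2L+O_d(1)$, and substituting back,
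$$M\le L+O_d(\log(L+2)).\tag{3}$$

For the first bound, let $p_{r,z}$ be uniform on the subsets of $D_r(z)$ of size at most $r$. By Lemma 8 we may take $p=(r(k+1)+1)^{-r}$. Then (3) gives $M=O_\theta(\log(k+1))$.

For the second bound, suppose $2^{\aleph_0}=\aleph_n$. Take $F$ from Lemma 11, and enumerate the finite subsets of each $F(\bar t)$, allowing repetitions. To sample from $p_{r,z}$, choose $\bar t$ uniformly from $D_r(z)^n$, choose $i\ge1$ with probability $2^{-i}$, and return the $i$-th finite subset of $F(\bar t)$. If $D_r(z)$ is empty, return $\emptyset$.

Each nonempty $T\subseteq S_\theta$ is returned by some pair $(\bar t,i)$ with $\bar t\in T^n$. There are finitely many such $T$, so these indices can be bounded by a number $i_\theta$. We may thus take $p=2^{-i_\theta}(r(k+1))^{-n}$. Then $L\le nd\log k+O_\theta(1)$, and (3) gives the stated bound. ∎

The same proof applies to a countable union of program classes, none of which has a full-size tree. One simply includes the index of the class in the name.

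**Corollary 12.** *Every analytic program class, and every countable union of such classes, satisfies case 2 of Theorem 5.*

*Proof.* The absence of a full-size tree was used only to decompose the slices. We show that in an analytic class every slice is already conflict-free.

Fix $\gamma$, $C$ and $x$, and let $V$ be the box of the remaining arguments $u$. Define the *generic run* by treating each stored number as an analytic function on $V$, and answering a test with "zero" exactly when the function vanishes identically. A nonzero analytic function on a box has a nowhere dense zero set. So every $u$ outside a meager set follows the generic run.

If some point firmly predicts $y$ at $x$, then a nonmeager set of points follow the generic run and output $y$. That run therefore halts, and its output function equals $y$ on all of $V$. Hence at most one label is firmly predicted at $x$. ∎

In particular, over a fixed library, a single learner handles all finitely described analytic programs, with all values of their real constants. This extends the guarantee of Solomonoff induction for deterministic laws to analytic laws with real constants.

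## 4 Non-uniformity Versus Consistency

For binary programs of fixed input dimension, the notions compared by Lu (2024) coincide.

**Corollary 13.** *For a binary program class with $\mathcal X\subseteq\mathbb R^k$, the following are equivalent.*

1. *$\mathcal H$ is a countable union of Littlestone classes.*
2. *$\mathcal H$ is consistent.*
3. *$\mathcal H$ has countably many restrictions to each countable set of observations.*
4. *No tree has uncountably many realizable branches.*
5. *$\mathcal H$ has no full-size tree.*

*Proof.* Lu's characterization gives (1)⇒(2), and together with Theorem 5 it gives (5)⇒(1). The implications (3)⇒(4)⇒(5) are immediate.

For (2)⇒(3), we use the usual locking argument. Fix a consistent learner and a countable set $Z$ of observations. Each $h|_Z$ equals the learner's predictor on $Z$ after some finite history from $Z$, since otherwise Nature could force errors forever. There are countably many such histories. ∎

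Condition 4 is the one conjectured in Lu (2024). Through Theorem 12 of that paper, each of the five conditions also gives agnostic regret $\tilde O(\sqrt T)$ against every fixed hypothesis.

When the dimension is unbounded, consistency no longer suffices (Example 18). The missing requirement is exactly the condition of Benedek and Itai (1988) for non-uniform PAC learning.

**Theorem 14.** *A binary program class with $\mathcal X=\mathbb R^*$ is non-uniform online learnable if and only if it has no full-size tree and is a countable union of classes of finite VC dimension.*

*Proof.* **Only if:** A learnable class has no full-size tree, and VC dimension is at most Littlestone dimension.

**If:** Split each VC class according to the names of its parameters. It suffices to show that each resulting piece has finite Littlestone dimension. Suppose a piece with name $(\gamma,(j_I))$ does not.

Infinite Littlestone dimension gives arbitrarily long lists of parameters and observations with $h_{\theta_i}(x_j)=1_{[i\le j]}$ (Shelah and Hodges; see Alon et al., 2019, Theorem 3). Apply the sunflower lemma of Erdős and Rado (1960) to the distinct $r$-element sets $S_{\theta_i}$. For any $N$, we obtain parameters $\theta_i=\gamma(C,u_i)$ in the piece, for $i\in[2N]$, and an observation $x$, such that:

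- the tuples $u_i$ are pairwise disjoint tuples from $B\setminus C$;
- $h_{\theta_i}(x)=1_{[i\le N]}$.

The parameters have the same name, so all $u_i$ lie in one conflict-free subset of $P(\gamma,C)$.

Extend $(u_1,\dots,u_{2N})$ by entries of $x$ to a tuple $w$, independent over $C$, such that $x=\xi(C,w)$ for a tuple $\xi$ from $\mathcal G$. Choose tuples $u_i^*$ close to $u_i$ that are jointly independent over $C\cup w$. This is possible because closures of finite sets are countable. For $A\subseteq[N]$, obtain $w_A$ from $w$ by replacing $u_i,u_{N+i}$ with $u_i^*,u_{N+i}^*$ for every $i\in[N]\setminus A$. Put $x_A=\xi(C,w_A)$.

If $i\in A$, Lemma 7 shows that $\theta_i$ and $\theta_{N+i}$ keep their labels $1$ and $0$ at $x_A$, provided the new tuples are close enough to the old ones.

If $i\notin A$, then $u_i$ and $u_{N+i}$ are independent over $C\cup x_A$. By Lemma 7, each firmly predicts its label at $x_A$. They do not conflict, so the two labels agree.

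Thus the labels of $x_A$ determine $A$, and the observations induce at least $2^N$ patterns on $2N$ hypotheses. But a class of finite VC dimension has finite dual VC dimension (Assouad, 1983), so the Sauer–Shelah lemma bounds the number of patterns by a polynomial in $N$. This is a contradiction for large $N$. ∎

Theorem 14 is false for arbitrary classes: the thresholds on $\omega_1$ of Lu (2026) are consistent and have VC dimension one.

## 5 The Price of a Real Constant

### 5.1 The Axiom of Choice Is Necessary

Consider the oscillator $h_\theta(t,\varphi)=\cos(\theta t+\varphi)$ and its binary version $1_{[\cos(\theta t+\varphi)=1]}$, with $\theta\in\mathbb R$. Both classes are non-uniform online learnable by Corollary 12.

Both also have an explicit consistent learner. When $t=0$ the label is known. Otherwise predict $0$ until the first error. That error confines $\theta$ to a closed discrete set, whose members can then be tried in order of absolute value.

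**Theorem 15.** *For either oscillator class, no learner has an error bound $m(h_\theta)<\infty$ that is Lebesgue measurable in $\theta$. No Borel learner has a hypothesis-wise bound at all.*

*Proof.* Suppose $m$ is a measurable bound. Then $A=\{\theta:m(h_\theta)<L\}$ has positive measure for some integer $L$. By the Lebesgue density theorem, $A$ contains a progression $\theta_0+j\delta$, for $0\le j<2^L$, with $\delta>0$.

Nature forces one error for each binary digit of $j$. Suppose that after $i<L$ rounds the surviving indices are those with $j\equiv a\pmod{2^i}$. She presents
$$t=\frac{\pi}{2^i\delta},\qquad\varphi=-t(\theta_0+a\delta).$$
The cosine is $1$ when $j\equiv a\pmod{2^{i+1}}$, and $-1$ for the other survivors. She keeps a half on which the prediction is wrong. After $L$ rounds, one target in $A$ has produced $L$ errors, a contradiction.

For a Borel learner, the set of $\theta$ on which $L$ errors can be forced is a countable union of projections of Borel sets, and so is Lebesgue measurable. If the learner had a hypothesis-wise bound, its least such bound would be measurable. ∎

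Solovay (1970), assuming an inaccessible cardinal, constructed a model of ZF with dependent choice in which every set of reals is measurable. In that model the oscillator is consistent but has no hypothesis-wise bound, so Theorem 1 fails there.

### 5.2 The Optimal Coefficient Measures the Continuum

Define the *price* of a class by
$$\mathrm{price}(\mathcal H)=\inf_{\mathcal A}\ \sup_{h\in\mathcal H}\ \limsup_{k\to\infty}\frac{\mathrm{err}_{\mathcal A}(h,k)}{\log k}.$$
Let $\mathcal H_d$ be the Subset Sum class with $d\ge1$ unknown targets $\theta\in\mathbb R^d$. An observation is an index $i\in[d]$ followed by a list of reals. Its label is $1$ if some sublist sums to $\theta_i$, and $0$ otherwise. This is a binary analytic program class.

**Theorem 16.** *If $2^{\aleph_0}=\aleph_n$ with $n$ finite, then $\mathrm{price}(\mathcal H_d)=nd$. If there is no such $n$, the price is infinite. In particular, the continuum hypothesis holds if and only if $\mathrm{price}(\mathcal H_1)=1$.*

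Fix $n\ge1$. An *$N$-grid* is a sumset $A_1+\dots+A_n$, where the $A_j$ are disjoint $N$-element sets of reals whose union is linearly independent over $\mathbb Q$. A subset of $\mathbb R$ is *rich* if it contains an $N$-grid for every $N$. Inductively, a subset of $\mathbb R^d$ is rich if the first coordinates at which it has a rich section form a rich set. The following standard partition property is proved in Appendix B.

**Lemma 17.** *If $2^{\aleph_0}\ge\aleph_n$, every countable cover of $\mathbb R^d$ has a rich member.*

*Proof of Theorem 16.* The upper bound follows from Theorem 5 and Corollary 12. It remains to show that $2^{\aleph_0}\ge\aleph_n$ implies $\mathrm{price}(\mathcal H_d)\ge nd$.

Otherwise some learner has, for each $\theta$, a rational $a<nd$ and an integer $m$ with
$$\mathrm{err}(h_\theta,k)\le a\log k+m\qquad\text{for all }k.$$
By Lemma 17, one pair $(a,m)$ serves for a rich set $R$ of parameters.

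Let $N=2^L$. Nature takes an $N$-grid of values of $\theta_1$ at which $R$ has a rich section. She maintains sets $A_j'\subseteq A_j$, initially equal to $A_j$, whose sumset consists of the surviving candidates. While some $|A_j'|>1$, she presents the index $1$, followed by half of $A_j'$ and all of the other sets $A_{j'}'$. By linear independence, a candidate is a subset sum exactly when its $j$-th summand lies in that half. She keeps a half on which the learner errs.

After $nL$ errors, $\theta_1$ is fixed. Nature continues in its rich section with $\theta_2$, and so on. In the end, one target in $R$ has produced $ndL$ errors on observations of dimension at most $n2^L+1$. Hence
$$ndL\le a\log(n2^L+1)+m,$$
which fails for large $L$. ∎

## 6 Discussion

**Summary of Results.** For programs with real constants and fixed input dimension, a full-size tree is the only obstruction to inductive inference, and analytic laws never have one. With growing dimension the number of errors is logarithmic. When $2^{\aleph_0}=\aleph_n$, the optimal worst-case coefficient is $n$ times the number of constants.

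**Philosophical Interpretations.** Solomonoff induction treats a law as a finite description to be guessed. With real constants, only part of the law can be guessed, namely its name. The rest is supplied by the observations that refute the learner. The results also separate two promises that a method of induction can make. For the oscillator, an explicit method can promise that its errors will end. The promise that the law alone limits their number can be kept too, but only by a method that is not Borel. Likewise, the trade-off in Lu (2024) between the number of pieces and their dimension has an optimal form that ZFC does not determine.

**Future Directions.** Our results assume exact observations and exact labels, and they do not give a practical algorithm. It would be useful to characterize the program classes that have a hypothesis-wise bound with a Borel learner, or with a learner that is itself a real program. Another question is which non-analytic primitives can be added to the library without destroying the dichotomy.

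## A Examples

**Example 18 (Unbounded dimension).** Let $h_\theta(x)=1$ exactly when $\theta\in\mathbb R$ is an entry of $x\in\mathbb R^*$. This class is analytic, hence consistent. Given $2^N$ parameters, index them by the subsets of $[N]$, and let the $i$-th observation list those whose index contains $i$. These $N$ observations are shattered. So every infinite subclass has infinite VC dimension, and the class is not a countable union of Littlestone classes. Corollary 13 therefore needs its bound on the dimension.

**Example 19 (Halting matters).** Let $\theta\in[0,1)$, and let an observation be a pair $(N,x)\in\mathbb N^+\times[0,1)$. Use decimal expansions that do not end in nines. Deal the digits of $x$ cyclically into $N$ sequences. The label is $0$ if one of them is the expansion of $\theta$, and $1$ otherwise.

This is a Borel class on a subset of $\mathbb R^2$, and a program can confirm the label $1$ in finite time. The class is consistent: predict $1$ until the first error, which leaves finitely many candidates. But an observation can encode any finite list of parameters, so the argument of Example 18 rules out a hypothesis-wise bound. Thus Theorem 1 does not extend to all Borel classes, or even to classes in which only one of the two labels is certified by halting.

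**Example 20 (Smoothness is not enough).** Let $\psi$ be a $C^\infty$ function equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $h_\theta(s,t)=\psi(t(\theta-s))$. At each interval in the construction of the middle-thirds Cantor set, take $s$ to be its midpoint and $t$ sufficiently large. The left and right thirds then receive the labels $0$ and $1$. This gives a full-size tree, so analyticity cannot be replaced by smoothness in the last sentence of Theorem 1.

## B Omitted Proofs

### B.1 Proof of Lemma 6

We first prove the following statement for a single variable $t$.

$(*)$ *If $g\in\mathcal G$, $g(a,t)=0$ and $t\notin\mathrm{cl}(a)$, then $g(a,\cdot)$ vanishes identically.*

Otherwise $t$ is a zero of finite order. Replacing $g$ by a derivative in its last variable, we may assume that $g(a,t)=0\ne\partial_tg(a,t)$. By the analytic implicit function theorem, the zeros of $g$ in a suitable box $U\times J$ around $(a,t)$ form the graph of an analytic function $\phi:U\to J$. Then $\phi\in\mathcal G$ and $t=\phi(a)\in\mathrm{cl}(a)$, a contradiction.

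The operator $\mathrm{cl}$ is monotone and finitary by definition. Coordinate projections give $A\subseteq\mathrm{cl}(A)$, and composition gives $\mathrm{cl}(\mathrm{cl}(A))=\mathrm{cl}(A)$.

For exchange, let $s\in\mathrm{cl}(A\cup\{t\})\setminus\mathrm{cl}(A)$, and write $s=g(a,t)$ with $a$ a tuple from $A$. Suppose $t\notin\mathrm{cl}(A\cup\{s\})$. Applying $(*)$ to the function $(a',s',t')\mapsto g(a',t')-s'$ shows that $g(a,\cdot)$ is constantly $s$. Then $s=g(a,q)\in\mathrm{cl}(A)$ for a rational $q$, a contradiction.

For the last assertion, use induction on the length of $u$. The empty tuple is trivial. Write $u=(u^-,t)$. By $(*)$, we have $g(a,u^-,q)=0$ for every rational $q$ in the last interval of the box. The function $g(\cdot,\cdot,q)$ belongs to $\mathcal G$, so by induction $g(a,\cdot,q)$ vanishes identically. Continuity in $q$ finishes the proof. ∎

### B.2 Proof of Lemma 11

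We use induction on $n$, for an arbitrary set $B$. For $n=0$, assign $B$ itself to the empty tuple.

For $n\ge1$, well-order $B$ in type at most $\omega_n$. Each set $B_t=\{s\in B:s\le t\}$ has size at most $\aleph_{n-1}$, so it has an assignment $F_t$ by induction. Put $F(t,\bar s)=F_t(\bar s)$ when $\bar s\in B_t^{n-1}$, and $F(t,\bar s)=\emptyset$ otherwise. Given $T$, take $t=\max T$ and apply the property of $F_t$ to $T\subseteq B_t$. ∎

### B.3 Proof of Lemma 17

Choose disjoint subsets $E_1,\dots,E_n$ of a basis of $\mathbb R$ over $\mathbb Q$, with $|E_j|=\aleph_j$. We show by induction on $p\le n$ that every countable cover of $E_1\times\dots\times E_p$ has a member that contains, for every $N$, a product of $N$-element sets.

The case $p=0$ is trivial. For $p\ge1$ and each $t\in E_p$, induction gives a member of the cover whose section at $t$ has this property. Since $\aleph_p$ is regular and uncountable, one member serves for $\aleph_p$ values of $t$. For fixed $N$, there are at most $\aleph_{p-1}$ products of $N$-element sets in the first $p-1$ factors. Hence $N$ of these sections contain the same product, which proves the claim.

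Pulling a cover of $\mathbb R$ back along the sum map $E_1\times\dots\times E_n\to\mathbb R$ proves the lemma for $d=1$.

For $d>1$, use induction on $d$ to choose, for each first coordinate $t$, a member of the cover whose section at $t$ is rich. By the case $d=1$, one member is chosen for a rich set of values of $t$. That member is rich. ∎
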